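# Learning from a Learning User Who Can Say No

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who is still learning her own preferences gives reliable feedback only on items resembling those she has consumed. Recommenders for such users therefore teach them, by making them consume unfamiliar items. We ask whether a recommender can succeed when the user may refuse every recommendation, keeping her current item or returning to one shown earlier. We work in the learning-user model of Yao et al. (2022a), where the user's confidence radius grows like $ct^\gamma$. Our algorithm, Ascending Interior Search (AIS), sees one accept-or-reject bit per round. After a start-up period, it has regret $O(cd^{3/2}T^{1/2+\gamma})$ on every convex catalogue in $\mathbb R^d$ that surrounds the origin. This improves the known bound $\tilde O(cd^2T^{1/2+\gamma})$, which requires forced consumption and a curved catalogue. We prove a lower bound matching in $c$, $d$ and $T$, even for a system that sees the user's rewards. Dominated items turn out to be indispensable: deleting the interior of the unit ball leaves every optimal item in place but makes the regret linear.

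## 1. Introduction

Yao et al. (2022a) studied a recommender (the *system*) facing a user who learns her linear utility from what she consumes. They identified a feedback loop. The user misjudges unfamiliar items, avoids them, and so never corrects her judgment. Their algorithm RAES breaks the loop by showing two exploratory items, one of which she must consume.

A real system seldom has this power. A listener who distrusts a suggestion replays yesterday's album, and a shopper reorders a product she was shown last month. This raises a question that, to our knowledge, has not been studied: *can the system teach a learning user, and learn from her, if she is always free to say no?*

This freedom creates two difficulties. A cautious user tries an unfamiliar item only if it is visibly better than what she has. Moreover, a recommendation cannot be withdrawn, so every good item the system shows competes with all its later suggestions. One recommendation can end exploration for good (Proposition 8).

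We make three contributions. First, we give an algorithm that never forces a choice and has regret $O(cd^{3/2}T^{1/2+\gamma})$, plus a term independent of $T$ (Theorem 6). It needs neither the horizon nor any curvature of the catalogue. It withholds a little utility and releases it gradually to pay for exploration. Second, we prove matching lower bounds (Theorem 7). The leading term is optimal up to a factor depending only on $\gamma$. At constant confidence, the start-up period on a ball is optimal up to logarithms. Third, we show that withholding is necessary, since on a sphere every policy has linear regret.

## 2. Related Work

The closest line of work concerns agents who are themselves learning. Yao et al. (2022a) prove an upper bound $\tilde O(cd^2T^{1/2+\gamma})$ for curved catalogues and a lower bound $\Omega(d\sqrt T)$. Yao et al. (2022b) study best-arm identification with an explorative user who rejects arms that she believes inferior. Cheng et al. (2024) obtain tight bounds for dueling feedback corrupted by $O(t^{\rho-1})$, including an $\Omega(d\max\{\sqrt T,T^\rho\})$ lower bound for linear utilities. Their errors shrink with time, whatever is consumed. Maran et al. (2024) let the learner pull arms and observe a ranking of the empirical means. Liu and Ratliff (2025) steer a least-squares agent with payments and obtain regret $\tilde O(d^{4/3}T^{2/3})$. Our system cannot pull an arm, pay the user, or count on her curiosity.

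A second line restricts exploration. Conservative bandits must stay close in value to a given baseline (Moradipari et al., 2020; Deb et al., 2026), and Chen (2021) requires a monotone sequence of arms. Our baseline rises with the system's own recommendations, and the user decides whether it has been met. Keeping the winner of a duel is a standard design (Chen and Frazier, 2017), whereas here it is a constraint. In incentivized exploration with linear rewards, Sellke (2023) shows that some polytopes need exponentially many rounds. Schiffer and Sellke (2025) explore the ball in polynomial time by repeatedly doubling a small tilt toward a new direction. We borrow this doubling, although their principal observes rewards and ours does not.

Our remaining tools are volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023) and ascending offers, familiar from posted pricing (Kleinberg and Leighton, 2003). Exploring from the interior of a convex body goes back at least to Abernethy et al. (2008). The user in our lower bounds follows the inertia rule of Bewley (2002), and Lemma 10 is a mixture argument in the style of Rissanen (1984).

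## 3. The Problem of System-User Learning without Forcing

Let $d\ge2$, and let $\mathbb B(r)$ be the Euclidean ball of radius $r$ about the origin. The catalogue $\mathcal A\subset\mathbb R^d$ is compact and convex, with $\mathbb B(D_0)\subseteq\mathcal A\subseteq\mathbb B(D_1)$ and $D_0>0$. An item has expected utility $u(a)=\theta_*^\top a$, where $\theta_*$ is an unknown unit vector. Write $u_*=\max_{\mathcal A}u$. Round $t$ proceeds as follows.

1. The system recommends one item $b_t\in\mathcal A$.
2. The user forms a menu $M_t$ with $\{b_t,a_{t-1}\}\subseteq M_t\subseteq\{b_1,\dots,b_t\}$, where $M_1=\{b_1\}$.
3. She consumes some $a_t\in M_t$ and privately observes a reward $Y_t$.
4. The system learns whether she *accepted*, that is, whether $a_t=b_t$.

Which old items she recalls is arbitrary and hidden from the system. The regret charges both the consumed and the recommended item:
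$$R_T=\sum_{t=1}^T\big(2u_*-u(a_t)-u(b_t)\big).$$

With the smallest menus, this is the protocol of Yao et al. (2022a) run on the pairs $(a_{t-1},b_t)$, and the two regrets differ by at most $2D_1$. Our upper bound therefore also holds in their protocol.

### 3.1 The Learning User

We use the $(c,\gamma)$-rational user of Yao et al. (2022a), with $0\le\gamma<1/2$. Let $V_t=V_0+\sum_{s<t}a_sa_s^\top$, where $V_0\succeq\lambda_0I$ and $\lambda_0>0$.

1. **Estimation rule.** With probability at least $1-\delta$, her estimates satisfy
$$\|\theta_t-\theta_*\|_{V_t}\le ct^\gamma\quad\text{for all }t.\tag{1}$$
2. **Decision rule.** She maximizes the index $\theta_t^\top a+\beta_t(a)\|a\|_{V_t^{-1}}$ over $M_t$. The coefficients $\beta_t(a)\in[-ct^\gamma,ct^\gamma]$ and the tie-breaking are arbitrary, and may be chosen after she sees the menu.

The original estimation rule is stated for each round, with a confidence factor $g(\delta)$. Up to a horizon $T$, a union bound turns it into (1) with $c\max\{1,g(\delta/T)\}$ in place of $c$.

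The system knows $\mathcal A,c,\gamma,\lambda_0$ and $\delta$. Define the *width* $w_t(a)=2ct^\gamma\|a\|_{V_t^{-1}}$. Under (1), the index of $a$ is within $w_t(a)$ of $u(a)$. Hence
$$x\in M_t\ \text{ and }\ u(x)-u(y)>w_t(x)+w_t(y)\quad\Longrightarrow\quad a_t\ne y.\tag{2}$$
This is the only property of the user that our algorithm needs.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\gamma$. A tilde also hides logarithms of the parameters and their reciprocals.

## 4. No-Regret System Learning without Forcing

A short calculation predicts the answer. By round $t$, the system can have had about $d$ items consumed $t/d$ times each, which gives widths of order $ct^\gamma\sqrt{d/t}$. Moving the user to another item may require improving her utility by one width. A further pass over $d$ items thus needs $cd^{3/2}t^{\gamma-1/2}$ of utility in reserve. The reserve is lost in every round in which it is held, for a total of order $cd^{3/2}T^{1/2+\gamma}$.

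### 4.1 Preliminaries on Spanners and Caps

Write $\phi=u/u_*$ and $\Delta=1-\phi$. The first lemma is known (Bhaskara et al., 2023). The second extends a bound from a cap of near-optimal items to the whole catalogue.

**Lemma 1.** *A compact set $Z$ spanning $\mathbb R^d$ contains points $z_1,\dots,z_{2d}$, possibly repeated, such that $S=\sum_iz_iz_i^\top$ is invertible and $z^\top S^{-1}z\le1$ for all $z\in Z$. We call them a* spanner *of $Z$.*

**Lemma 2.** *Let $s>0$. If a seminorm $N$ is at most $m$ on $\{z\in\mathcal A:\Delta(z)\le s\}$, then $N(z)\le m(1+2\Delta(z)/s)$ on $\mathcal A$.*

We will also use two elementary facts. The norm $\|z\|_{V_t^{-1}}$ never increases, and it is at most $n^{-1/2}$ once $V_t\succeq nzz^\top$.

### 4.2 Warm-up: A Single Lesson

Suppose the user holds an item $x$ and the system wants her to consume some item on a given ray. It does not know which point of the ray matches $x$ in utility. Binary search is unsafe, because she may keep an offer that overshoots.

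**Technical Highlight I: One Ascent Both Teaches and Measures.** The system approaches from below in small steps. The first acceptance locates the point of indifference. Two more steps produce an item that she must prefer to everything she has seen.

> **Algorithm 1: Lesson$(b,v,n)$**
> 1. Recommend the *rungs* $b,\ b+v,\ b+2v,\dots$ until the user accepts one, say $b+jv$.
> 2. Recommend $x'=b+(j+2)v$ for $n$ rounds, and return it.

Call $x$ an *$\epsilon$-leader* if it was consumed in the latest round and every other item shown so far has utility at most $u(x)-\epsilon$.

**Lemma 3.** *Let $x$ be an $\epsilon$-leader, and suppose $u(v)\ge\epsilon>0$ and $u(b)\le u(x)-\epsilon$. Call a rung* eligible *if its utility is at most $u(x)+4u(v)$, and suppose that all $N$ eligible rungs lie in $\mathcal A$. Suppose that in the next $N+n$ rounds,*
$$u(z)-u(y)\ge\epsilon\quad\Longrightarrow\quad w_t(z)+w_t(y)<u(z)-u(y)\tag{3}$$
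*whenever $z$ is $x$ or an eligible rung, and $y$ is an eligible rung or an item shown before the lesson.*

*Then the lesson lasts at most $N+n$ rounds and shows only eligible rungs. The user consumes $x$ until her first acceptance, and she accepts $x'$ all $n$ times. The item $x'$ ends as an $\epsilon$-leader, with*
$$u(x)\le u(x')\le u(x)+4u(v).$$

Lemmas 1–3 are proved in Appendix A.

### 4.3 Learning on an Arbitrary Convex Catalogue

**Technical Highlight II: Paying from the Interior.** Scaling a near-optimal item toward the origin lowers its utility by a known fraction and barely changes what it teaches. AIS therefore recommends shrunken copies of near-optimal items. In each phase it teaches a spanner of the current cap. After each spanner item it returns to a reference ray, so that measurement errors do not accumulate. It then halves the reserve.

> **Algorithm 2: Ascending Interior Search (AIS)**
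>
> Run Algorithm 3 to obtain $\hat\theta$. Set $\hat u=\max_{z\in\mathcal A}\hat\theta^\top z$ and $f(z)=\hat\theta^\top z/\hat u$.
>
> For phases $k=0,1,2,\dots$, with $r=r_k$ and $\epsilon=r/(2000d)$:
> 1. Choose $z_0\in\arg\max_{\mathcal A}f$ and a spanner $z_1,\dots,z_{2d}$ of $Z=\{z\in\mathcal A:f(z)\ge1-r\}$, with matrix $S$. Put $y_i=z_i/f(z_i)$ for $0\le i\le2d$.
> 2. Recommend $(1-3r/2)z_0$ once.
> 3. For $i=1,\dots,2d$, run Lesson$((1-2r)y_i,2\epsilon y_i,n_k)$, returning $p_iy_i$. Then run Lesson$((1-2r)y_0,2\epsilon y_0,n_k)$, returning $p_i'y_0$.
> 4. Set $\tilde f(z)=\sum_{i=1}^{2d}(p_i'/p_i)f(z_i)\,z_i^\top S^{-1}z$, and replace $f$ by $\tilde f/\max_{\mathcal A}\tilde f$.

The schedule uses a start-up time $T_0$, fixed below, and the constants
$$\omega=\frac1{20000d},\qquad A=\frac{20c}{\omega\hat u},\qquad q=4^{\frac1{1-2\gamma}},\qquad H=(100\sqrt d\,Aq^\gamma)^{\frac2{1-2\gamma}}.$$
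Phase $k$ has reserve, deadline and lesson length
$$r_k=2^{-k}/20,\qquad \tau_k=T_0+Hq^k,\qquad n_k=\lceil(A\tau_{k+1}^\gamma/r_k)^2\rceil.$$

At the outset the system knows no direction in which utility increases. It finds one on a random line, but that direction carries only about $d^{-1/2}$ of the available utility. The cold start therefore doubles the dimension in stages. Each stage finds a better direction, which pays for the next stage.

> **Algorithm 3: Cold Start**
>
> Draw a uniformly random orthonormal basis $e_1,\dots,e_d$. Recommend $\kappa_0e_1$ for $\bar n$ rounds, then $-\kappa_0e_1$ once. Set $v_0=-e_1$ if the latter is accepted, and $v_0=e_1$ otherwise.
>
> For stages $j=0,\dots,J-1$:
> 1. Recommend $\kappa_jv_j$ for $\bar n$ rounds.
> 2. For each $i\le d_{j+1}$, run Lesson$(b,s_jv_j,\bar n)$ for $b=2^{-L}he_i,\ 2^{1-L}he_i,\dots,he_i$, and then for $b=0$. Write the last two outputs as $x_i=he_i+p_iv_j$ and $x_i'=p_i'v_j$.
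> 3. Let $v_{j+1}$ be the unit vector along $\sum_{i\le d_{j+1}}(p_i'-p_i)e_i$.
>
> Return $\hat\theta=v_J$.

Its parameters are
$$J=\lceil\log_2d\rceil,\qquad d_j=\min\{2^j,d\},\qquad g=\frac{D_0}{4J},\qquad \kappa_j=(J+j)g,$$
$$\mu=\frac\delta5,\qquad \nu=\sqrt{2\log(4d/\delta)},\qquad h=\frac{\mu g}{8\nu},\qquad \xi=\frac{10^{-6}D_0}{JD_1},\qquad L=\Big\lceil\log_2\big(1+D_0\sqrt{T_0/\lambda_0}\big)\Big\rceil,$$
$$s_j=\frac{\xi h}{8(L+2)d_{j+1}},\qquad \bar\epsilon=\frac{\xi h\mu}{32(L+2)d},\qquad \bar n=\Big\lceil\big(40c(2T_0)^\gamma/\bar\epsilon\big)^2\Big\rceil.$$
We take $T_0$ to be the least positive integer such that, for all $\hat u\in[D_0/2,2D_1]$ and all $k\ge0$,
$$4d(L+2)(\bar n+D_0/\bar\epsilon)\le T_0/2,\qquad H\le T_0,\qquad 20000d^2(k+1)\le\tau_k.\tag{4}$$
Such an integer exists because $2\gamma<1$. Since $1/\bar\epsilon=\tilde O(dD_1/(\delta D_0)^2)$,
$$T_0=\tilde O\Big(\Big(\frac{cd^{3/2}D_1}{\delta^2D_0^2}\Big)^{\frac2{1-2\gamma}}+\frac{d^2D_1}{\delta^2D_0}\Big).\tag{5}$$
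If an instruction is undefined or names an item outside $\mathcal A$, AIS recommends $0$ from then on. The analysis shows that this happens only on the failure event.

The next two lemmas describe the cold start and a single phase. Both assume (1).

**Lemma 4.** *With probability at least $1-\delta$ over the basis, Algorithm 3 ends by round $T_0/2$, shows only items in $\mathbb B(D_0/2)$, and returns $\hat\theta$ with $\|\hat\theta-\theta_*\|_2\le\xi$. From its end until round $2T_0$, we have $w_t(z)\le\xi\|z\|_2/d$ for all $z$.*

**Lemma 5.** *Let $N_k=4d(A\tau_{k+1}^\gamma/r_k)^2+5000d^2$. Suppose $\hat u\le2u_*$, and that phase $k$ starts after at most $\tau_k-N_k$ rounds with the following properties.*

- **(I1)** *$\max_{\mathcal A}f=1$ and $|f-\phi|\le(r_k+\Delta)/32$ on $\mathcal A$.*
- **(I2)** *$w_t\le\omega u_*(r_k+\Delta)$ on $\mathcal A$, from now until round $\tau_k$.*
- **(I3)** *Every item shown so far has $\Delta\ge2r_k$.*

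*Then the phase lasts at most $N_k$ rounds, every item recommended or consumed in it has $\Delta\le3r_k$, and (I1)–(I3) hold for $k+1$ at its end.*

Property (I2) is what controls recall. It covers every old item, including those the user rejected, and keeps her uncertainty about a poor item well below that item's deficit.

**Theorem 6.** *For every catalogue as in Section 3 and every $(c,\gamma)$-rational user, with probability at least $1-2\delta$, AIS satisfies*
$$R_T\le C\,4^{\gamma/(1-2\gamma)}\,c\,d^{3/2}\,T^{1/2+\gamma}+8D_1\min\{T,T_0\}\qquad\text{for all }T.$$
*Here $C$ is an absolute constant and $T_0$ satisfies (5).*

The proofs are in Appendix B. The leading term has no logarithm and does not depend on the catalogue. Since $\min\{T,T_0\}\le T_0^{1/2-\gamma}T^{1/2+\gamma}$, for $c\ge D_0$ we also obtain a bound without an additive term:
$$R_T=\tilde O\Big(\big(\tfrac{D_1}{\delta D_0}\big)^2\,c\,d^{3/2}\,T^{1/2+\gamma}\Big)\qquad\text{for all }T.\tag{6}$$

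### 4.4 Matching Regret Lower Bounds

Let $\gamma>0$ and $\mathcal A=\mathbb B(D)$ with $D\le1$, and draw $\theta_*$ uniformly from the unit sphere. Rewards have independent $N(0,\sigma^2)$ noise.

The *cautious user* runs ridge regression, with $V_0=\sigma^2I$ and $\theta_t=V_t^{-1}\sum_{s<t}a_sY_s$. She sets $\beta_t(a_{t-1})=ct^\gamma$, and $\beta_t(a)=-ct^\gamma$ for every other item. She therefore switches only when the new item's lower confidence bound reaches her current item's upper confidence bound. Her recall and tie-breaking follow any fixed rule.

We fix $\sigma$ so that
$$\sigma\Big(1+\sqrt{d\log(1+t/\sigma^2)+2\log(1/\delta)}\Big)\le ct^\gamma/4\qquad\text{for all }t\ge1.$$
One can take $1/\sigma$ polynomial in $d$, $1/c$, $1/\gamma$ and $\log(1/\delta)$. By Theorem 2 of Abbasi-Yadkori et al. (2011), the left side bounds $\|\theta_t-\theta_*\|_{V_t}$ for all $t$ on an event $\mathcal E$ of probability at least $1-\delta$. So she is $(c,\gamma)$-rational.

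In this subsection the system may randomize, observe all rewards, and show any finite number of items per round. Only the regret of consumed items is counted.

**Theorem 7.** *The following statements hold for every policy facing the cautious user.*

1. *For $D=1$, with probability at least $1-\delta$,*
$$\limsup_{T\to\infty}\frac{R_T}{T^{1/2+\gamma}}\ \ge\ c\Big(\frac{(1-2\gamma)d}{48}\Big)^{3/2}.$$
2. *Fix a horizon $T$, known to the policy, with $\log\big((T+1)(1+\sigma^{-2})\big)\le d/4$. Let*
$$D=\min\Big\{1,\ c\Big(\frac{(1-2\gamma)d}{270}\Big)^{3/2}T^{\gamma-1/2}\Big\}.$$
*Then $R_T\ge DT/4$ with probability at least $1-\delta-3e^{-d/11}$.*

Part 1 matches the leading term of Theorem 6. For comparison, a system that sees rewards and can force consumption has expected regret $O(d\sqrt T)$ on the unit ball (Rusmevichientong and Tsitsiklis, 2010). The excess is thus caused by the user's right to refuse.

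Part 2 shows that for large $d$, regret on the unit ball is linear for the first $\Omega((c^2d^3)^{1/(1-2\gamma)})$ rounds. This matches (5) for constant $\delta$.

Our last result shows how much depends on the first item.

**Proposition 8.** *On $\mathcal E$, the cautious user behaves as follows.*

1. *She keeps her first item in every round $t$ with $0.4\,ct^{\gamma-1/2}>|u(a_1)|$.*
2. *If $\|a_1\|_2=D$ and $u(a_1)\ge0$, she keeps it forever.*

Since $a_1$ is independent of $\theta_*$, this has three consequences.

- **Dominated items are necessary.** A policy that opens on the sphere has linear regret with probability at least $1/2-\delta$. This covers RAES on the unit ball, and every policy when the catalogue is the sphere.
- **Polynomial dependence on $1/\delta$ is necessary.** For $p\le1$ we have $\Pr(|u(a_1)|\le p)\ge p/2$, as one sees by projecting $\theta_*$ onto a plane containing $a_1$. So with probability at least $p/2-\delta$, she does not move for $\Omega((c/p)^{2/(1-2\gamma)})$ rounds.
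- **The remaining horizons are covered up to logarithms.** If $D=\min\{1,0.3cT^{\gamma-1/2}\}$, then $R_T\ge DT$ with probability at least $1/2-\delta$. This replaces part 2 of Theorem 7 when $d$ is bounded or its condition fails, since $d$ is then at most logarithmic.

Together with (6), for $c\ge1$ and $\delta=1/10$, the minimax regret over balls of radius at most one is therefore
$$\tilde\Theta\big(\min\{T,\ cd^{3/2}T^{1/2+\gamma}\}\big)$$
at constant confidence, whether or not the horizon is known. The proofs of Theorem 7 and Proposition 8 are in Appendix C.

## 5. Conclusion

A recommender can teach a learning user without forcing any choice, provided that it can offer items slightly worse than the best it knows. The utility it must withhold at round $t$ is of order $cd^{3/2}t^{\gamma-1/2}$, and this determines the regret. We have not determined the best power of $1/\delta$ in the start-up time, the optimal expected regret, or the gain from knowing a long horizon on a fixed catalogue. Nonconvex catalogues and running time also remain to be studied.

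## Appendix A. Omitted Proofs in Sections 4.1 and 4.2

**Proof of Lemma 1.** Choose the points to maximize $\det S$. Fix $z\in Z$, and put $\ell=z^\top S^{-1}z$ and $\ell_i=z_i^\top S^{-1}z_i$. Replacing $z_i$ by $z$ multiplies the determinant by $(1-\ell_i)(1+\ell)+(z_i^\top S^{-1}z)^2$, which is at most $1$. Summing over $i$ and using $\sum_i\ell_i=d$ gives $d(1+\ell)+\ell\le2d$. Hence $\ell\le1$. ∎

**Proof of Lemma 2.** Suppose $\Delta(z)>s$. Let $p=s/\Delta(z)$, and let $a_*$ be an optimal item. Both $a_*$ and $y=(1-p)a_*+pz$ lie in the cap. Thus $pN(z)\le N(y)+N(a_*)\le2m$. ∎

**Proof of Lemma 3.** Suppose the user holds $x$ and is offered an eligible rung $z$. Any other item on her menu is either an old item, worse than $x$ by at least $\epsilon$, or an earlier rung, worse than $z$ by at least $\epsilon$. By (2) and (3), she takes $x$ or $z$.

If she takes $z$, then $u(z)>u(x)-\epsilon$, so $z$ is not the first rung. If she does not, then $u(z)<u(x)+\epsilon$. The next rung then has utility below $u(x)+2u(v)$ and is eligible. By induction she eventually accepts a rung $z$ with
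$$u(x)-\epsilon<u(z)<u(x)+2u(v).$$
Consequently $x'=z+2v$ is eligible and exceeds $x$, and every other item shown, by at least $\epsilon$. By (2) and (3), she accepts it in each of the next $n$ rounds. ∎

## Appendix B. Omitted Proofs in Section 4.3

### Proof of Lemma 4

**The random basis.** Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}(e_1,\dots,e_{d_j})$, and let $m_j=\|\Pi_j\theta_*\|_2$. We use two standard bounds for a uniform unit vector.

- Its projection onto $k$ coordinates has length at most $\mu\sqrt{k/d}$ with probability at most $(\sqrt e\,\mu)^k$ (Dasgupta and Gupta, 2003, Lemma 2.2).
- A given coordinate exceeds $\nu/\sqrt d$ in absolute value with probability at most $2e^{-\nu^2/2}$ (Ball, 1997, Lemma 2.2).

We have $\sum_{k\ge1}(\sqrt e\,\mu)^k\le\delta/2$ and $2de^{-\nu^2/2}=\delta/2$. So with probability at least $1-\delta$,
$$m_j\ge\mu\sqrt{d_j/d}\ \text{ for all }j,\qquad |u(e_i)|\le\nu/\sqrt d\ \text{ for all }i.$$
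Assume this from now on.

**Duration.** We verify below that each lesson has at most $D_0/\bar\epsilon$ eligible rungs. There are at most $3d(L+2)$ lessons and at most $(J+2)\bar n$ other rounds. By (4), every round considered in the following induction is therefore at most $T_0/2$.

Put $|z|_t=\sqrt{\bar n}\,\|z\|_{V_t^{-1}}$. For $t\le2T_0$ we have $w_t(z)\le\bar\epsilon|z|_t/20$. Hence (3) holds with tolerance $\bar\epsilon$ for any two items with $|\cdot|_t\le8$.

**Induction hypothesis.** We show that the following hold after step 1 of stage $j$.

- (a) $v_j$ lies in the range of $\Pi_j$, and $\|v_j-\Pi_j\theta_*/m_j\|_2\le\xi$.
- (b) $\kappa_jv_j$ is an $\bar\epsilon$-leader with $|\kappa_jv_j|_t\le1$, and every item shown has $|\cdot|_t\le8$.

In the first $\bar n$ rounds, only $\kappa_0e_1$ is available. Afterwards $|\pm\kappa_0e_1|_t\le1$, and these two items differ in utility by $2\kappa_0m_0\ge\bar\epsilon$. She takes the better one, which proves (a) and (b) for $j=0$.

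Now assume (a) and (b) for $j$, and write $v=v_j$. Then $m_j/2\le(1-\xi)m_j\le u(v)\le m_j$. Using $d_{j+1}\le2d_j$, we get
$$u(s_jv)\ge\bar\epsilon,\qquad |u(b)|\le h\nu/\sqrt d\le g\,u(v)/4\tag{7}$$
for every starting rung $b$ in this stage.

**Lemma 3 applies to each lesson in turn.** Each completed lesson raises the leader's utility by at most $4s_ju(v)$. Also $4s_j(L+2)d_{j+1}=\xi h/2\le g/4$. Hence every leader has utility at least $\kappa_ju(v)$, while every leader and eligible rung has utility at most $(\kappa_j+g/4)u(v)$.

By (7), the starting rung is worse than the leader by at least $3g\,u(v)/4\ge\bar\epsilon$. Again by (7), an eligible rung $b+pv$ has $0\le p\le\kappa_j+g/2$. Its Euclidean norm is then at most $\kappa_{j+1}\le D_0/2$. Since $s_j\ge\bar\epsilon$, there are at most $D_0/\bar\epsilon$ such rungs.

It remains to bound their widths. By (b) and $\kappa_j\ge D_0/4$, we have $|pv|_t\le2$. The choice of $L$ and $\bar n\le T_0$ give $|2^{-L}he_i|_t\le1$. After a lesson starting at $b$, its output $b+pv$ has been consumed $\bar n$ times, so $|b|_t\le3$. The next starting rung is $2b$, $0$, or the smallest tilt in a new direction. Thus every starting rung has $|\cdot|_t\le6$ and every eligible rung has $|\cdot|_t\le8$. This verifies (3).

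**The new direction.** Lemma 3 gives $0\le u(x_i')-u(x_i)\le4s_ju(v)$. Therefore
$$\Big\|\frac{u(v)}h\sum_{i\le d_{j+1}}(p_i'-p_i)e_i-\Pi_{j+1}\theta_*\Big\|_2\le\frac{4s_j\sqrt{d_{j+1}}}h\,u(v)\le\frac\xi2\,m_{j+1}.$$
Normalizing at most doubles the relative error, which proves (a) for $j+1$.

**The new widths.** We have $he_i=x_i-(p_i/p_i')x_i'$, with $0\le p_i\le D_0/2$ and $p_i'\ge\kappa_j\ge D_0/4$. Cauchy–Schwarz gives $h^2e_ie_i^\top\preceq5(x_ix_i^\top+x_i'x_i'^\top)$. After the stage, therefore, $V_t\succeq(\bar nh^2/5)\Pi_{j+1}$. For $z$ in the range of $\Pi_{j+1}$ and $t\le2T_0$, it follows that
$$w_t(z)\le\frac{\bar\epsilon}h\|z\|_2\le\frac{\xi\mu}{32d}\|z\|_2.\tag{8}$$

**The next stage.** Suppose $j+1<J$. Since $\xi\kappa_{j+1}\le g/2$, the item $\kappa_{j+1}v_{j+1}$ has utility at least $(\kappa_j+g/2)m_{j+1}$. It thus exceeds everything shown by at least $gm_{j+1}/4\ge g\mu/(4\sqrt d)$. Its width is at most $g\mu/(64d)$ by (8). Every item shown has width at most $\bar\epsilon\le g\mu/(64d)$. By (2), she accepts it $\bar n$ times, which proves (b) for $j+1$.

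Finally, $\Pi_J=I$, so (a) and (8) give the remaining claims. ∎

### Proof of Lemma 5

Write $r=r_k\le1/20$, and note that $\epsilon=10\omega r$. We apply Lemma 3 with tolerance $\epsilon u_*$.

**Consequences of the invariants.** If $z\in\mathcal A$ and $f(z)\ge1-2r$, then (I1) gives $|f(z)-\phi(z)|\le(3r+|f(z)-\phi(z)|)/32$. Hence
$$|f(z)-\phi(z)|\le r/10.\tag{9}$$
In particular, $\phi(y_i)\in[0.99,1.01]$ for all $i$. Property (I1) also shows that $Z$ contains the cap $\{\Delta\le r/2\}$, so $Z$ spans $\mathbb R^d$.

Next, let $z,y\in\mathcal A$ satisfy $\Delta(z)\le3r$ and $G:=\phi(z)-\phi(y)\ge\epsilon$. By (I2),
$$w_t(z)+w_t(y)\le\omega u_*(8r+G)\le(0.8+\omega)u_*G<u_*G.$$
So (3) holds whenever $\Delta(z)\le3r$.

**The lessons.** By (9), the item in step 2 has $\Delta\in[1.4r,1.6r]$. By (I3), it is accepted and becomes an $\epsilon u_*$-leader.

Proceed through the $4d$ lessons by induction. Each step vector $2\epsilon y_i$ has $\phi$-value between $\epsilon$ and $2.02\epsilon$. So each lesson raises the leader's $\phi$ by at most $9\epsilon$, and the total rise is at most $36d\epsilon\le r/10$. Hence leaders have $\Delta\in[1.3r,1.6r]$, and eligible rungs have $\Delta\ge1.3r$.

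For $1-2r\le p\le1-r$, the point $py_i$ lies on the segment $[0,z_i]\subseteq\mathcal A$. By (9), it satisfies $|\phi(py_i)-p|\le r/10$. This has two consequences.

- Starting rungs have $\Delta\in[1.9r,2.1r]$, so they are worse than the leader by more than the tolerance.
- Since $\Delta((1-r)y_i)\le1.1r$, every eligible rung $py_i$ has $p\le1-r$.

Eligible rungs therefore lie in $\mathcal A$, have $\Delta\le2.1r$, and number at most $1000d+1$. Lemma 3 applies to every lesson. The phase lasts at most $1+4d(n_k+1000d+1)\le N_k$ rounds. Everything recommended or consumed in it has $\Delta\in[1.3r,2.1r]$, which also proves (I3) for $k+1$.

**The new widths.** Since $p_i/f(z_i)\ge0.9$, after the phase we have $V_t\succeq0.81n_kS$. Thus $\|z\|_{V_t^{-1}}\le1/(0.9\sqrt{n_k})$ on $Z$. Lemma 2 with $s=r/2$ gives
$$\|z\|_{V_t^{-1}}\le\frac{5\,(r/2+\Delta(z))}{r\sqrt{n_k}}\qquad\text{on }\mathcal A.$$
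For $t\le\tau_{k+1}$, this yields $w_t\le(10c/A)(r/2+\Delta)\le\omega u_*(r/2+\Delta)$. This is (I2) for $k+1$.

**The new estimate.** Put $\psi=\phi(y_0)>0$. Consecutive leaders satisfy $|p_i'\psi-p_i\phi(y_i)|\le9\epsilon$. Since $p_i\ge0.9$,
$$|\psi(p_i'/p_i)f(z_i)-\phi(z_i)|\le10\epsilon.$$
Every $z\in Z$ equals $\sum_i\alpha_iz_i$, where $\alpha_i=z_i^\top S^{-1}z$ and $\|\alpha\|_2\le1$. Hence $|\psi\tilde f-\phi|\le10\epsilon\sqrt{2d}\le r/200$ on $Z$. By Lemma 2,
$$|\psi\tilde f-\phi|\le r/200+\Delta/50\qquad\text{on }\mathcal A.$$
It follows that $\max_{\mathcal A}\psi\tilde f$ is within $r/200$ of $1$. Using $|\phi|\le1+\Delta$, the updated $f$ satisfies
$$|f-\phi|\le\frac{r/200+\Delta/50+(r/200)(1+\Delta)}{1-r/200}\le\frac{r/2+\Delta}{32}.$$
This is (I1) for $k+1$. ∎

### Proof of Theorem 6

With probability at least $1-2\delta$, both (1) and the conclusion of Lemma 4 hold. Assume that they do.

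**Initialization.** We have $|\hat\theta^\top z-u(z)|\le\xi D_1\le10^{-6}u_*$ on $\mathcal A$. So $|\hat u-u_*|\le10^{-6}u_*$ and $|f-\phi|\le2\cdot10^{-6}(2+\Delta)$, which gives (I1). Since $\tau_0\le2T_0$ and $\xi D_1/d\le\omega u_*r_0$, (I2) holds. Every item shown has $\Delta\ge1/2$, which gives (I3).

**Deadlines.** We have $\tau_{k+1}\le q\tau_k$ and $r_k^{-2}=400q^{k(1-2\gamma)}\le400(\tau_k/H)^{1-2\gamma}$. By the definition of $H$ and by (4),
$$\sum_{j\le k}N_j\le4dA^2(q\tau_k)^{2\gamma}\cdot\frac43\cdot400\Big(\frac{\tau_k}H\Big)^{1-2\gamma}+5000d^2(k+1)\le\frac{\tau_k}4+\frac{\tau_k}4.$$
The cold start takes at most $T_0/2\le\tau_k/2$ rounds. By induction, Lemma 5 applies to every phase, and phase $k$ ends by round $\tau_k$.

**Regret.** Each of the first $2T_0$ rounds costs at most $4D_1$. A later round $t$ in phase $k$ satisfies $q^k\ge t/(2H)$. Its cost is therefore at most
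$$6u_*r_k\le\tfrac3{10}u_*(2H/t)^{1/2-\gamma}\le43\sqrt d\,u_*A\,q^\gamma\,t^{\gamma-1/2}.$$
To finish, use $u_*A\le8\cdot10^5cd$ and $\sum_{t\le T}t^{\gamma-1/2}\le2T^{1/2+\gamma}$. ∎

## Appendix C. Omitted Proofs in Section 4.4

Write $\Gamma_t=D-u(a_t)$ and $\ell_T=\log(\det V_{T+1}/\det V_0)$. On $\mathcal E$, the decision rule and the estimation bound show that every switch $a_t\ne a_{t-1}$ satisfies
$$\Gamma_{t-1}-\Gamma_t\ge\frac{ct^\gamma}2\Big(\|a_t\|_{V_t^{-1}}+\|a_{t-1}\|_{V_t^{-1}}\Big).\tag{10}$$
Thus $\Gamma_t$ is nonincreasing and $R_T\ge T\Gamma_T$.

Lemma 9 bounds how much exploration the remaining gap can pay for. Lemma 10 shows how much exploration is needed to close the gap.

**Lemma 9.** *On $\mathcal E$, for every $T$,*
$$\ell_T\le\log\big((T+1)(1+\sigma^{-2})\big)+7\sum_{k\ge0:\,2^k<T}\big(2^{k(1/2-\gamma)}\,\Gamma_{2^k}/c\big)^{2/3}.$$

*Proof.* Split rounds $1,\dots,T$ into maximal runs on a single item. Let run $j$ start at $t_j$ and have length $n_j$, with $t_0=1$. Put $x_j=\|a_{t_j}\|_{V_{t_j}^{-1}}$. The matrix determinant lemma gives $\ell_T=\sum_j\log(1+n_jx_j^2)$.

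With $n_j'=\min\{n_j,t_j\}$, we have
$$1+n_jx_j^2\le\frac{t_j+n_j}{t_j}\,(1+n_j'x_j^2).$$
The fractions multiply to $T+1$, and $1+n_0'x_0^2\le1+\sigma^{-2}$.

Group the remaining runs by the interval $(2^k,2^{k+1}]$ containing $t_j$. Within one group, the intervals $[t_j,t_j+n_j')$ are disjoint subsets of $(2^k,2^{k+2})$. Hence $\sum n_j'\le3\cdot2^k$. By (10), $\sum x_j\le2\Gamma_{2^k}/(c2^{k\gamma})$.

Since $1+y\le(1+y^{1/3})^3$, we have $\log(1+y)\le3y^{1/3}$. By Hölder's inequality, the group contributes at most
$$3\Big(\sum n_j'\Big)^{1/3}\Big(\sum x_j\Big)^{2/3}\le3\cdot12^{1/3}\big(2^{k(1/2-\gamma)}\Gamma_{2^k}/c\big)^{2/3}.$$
The claim follows because $3\cdot12^{1/3}<7$. ∎

**Lemma 10.** *For all $T$, $\Lambda$ and $\eta\in(0,1)$,*
$$\Pr(\Gamma_T\le\eta D,\ \ell_T\le\Lambda)\le e^{(1+\Lambda)/2}(2\eta)^{(d-1)/2}.$$

*Proof.* Condition on the system's random seed, so that each item is a function of the earlier rewards. Let $p_\theta$ be the density of $(Y_1,\dots,Y_T)$ under parameter $\theta$. Let $\bar p$ be its average over $\theta\sim N(0,I)$.

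For fixed rewards, $-\log p_\theta+\|\theta\|_2^2/2$ is a quadratic in $\theta$ with Hessian $V_{T+1}/\sigma^2$. Gaussian integration gives
$$\bar p=e^{-\ell_T/2}\max_\theta p_\theta e^{-\|\theta\|_2^2/2}.$$
So $p_\theta\le e^{(1+\ell_T)/2}\bar p$ for every unit vector $\theta$.

By Fubini's theorem, the probability in the lemma is at most $e^{(1+\Lambda)/2}$ times the uniform measure of a cap $\{\theta:\theta^\top e\ge1-\eta\}$, where $e$ is a unit vector. The base of this cap has radius at most $\sqrt{2\eta}$. Its area is at most that of the hemisphere on the same base, so its measure is at most $(2\eta)^{(d-1)/2}$. ∎

### Proof of Theorem 7

**Part 1.** Let $\rho=\limsup_TR_T/(cT^{1/2+\gamma})$. Work on $\mathcal E\cap\{\rho<\infty\}$, where $\Gamma_T\le(\rho+o(1))cT^{\gamma-1/2}$.

We first show that $\rho\ge1$ almost surely on this event. For fixed $T$, the variable $\ell_T$ is bounded. Letting $\eta\to0$ in Lemma 10 shows that almost surely $\Gamma_T>0$ for all $T$. As $\Gamma_T\to0$, there are infinitely many switches, and $\|a_t\|_2\to1$. Since $V_t\preceq(\sigma^2+t)I$, inequality (10) gives $\Gamma_{t-1}\ge(1-o(1))ct^{\gamma-1/2}$ along the switching times. Hence $\rho\ge1$.

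Now put
$$\eta_K=K2^{-K(1/2-\gamma)},\qquad \Lambda_K=(d-1)\log\frac1{2\eta_K}-4\log K.$$
For large $K$, Lemma 10 gives $\Pr(\Gamma_{2^K}\le\eta_K,\ \ell_{2^K}\le\Lambda_K)\le\sqrt e/K^2$. On our event, $\Gamma_{2^K}\le\eta_K$ for all large $K$. By the Borel–Cantelli lemma, almost surely on this event $\ell_{2^K}>\Lambda_K$ for all large $K$.

On the other hand, Lemma 9 gives $\ell_{2^K}\le K(\log2+7\rho^{2/3}+o(1))$. Dividing by $K\log2$ and using $\rho\ge1$, we obtain
$$(d-1)(1/2-\gamma)\le1+\frac{7}{\log2}\,\rho^{2/3}\le12\rho^{2/3}.$$
The claim follows from $d-1\ge d/2$.

**Part 2.** We have $\Gamma_t\le2D$ and $\sum_{2^k<T}2^{k(1-2\gamma)/3}\le6T^{(1-2\gamma)/3}/(1-2\gamma)$. On $\mathcal E$, Lemma 9 and the choice of $D$ give
$$\ell_T\le\frac d4+\frac{42}{1-2\gamma}\big(2DT^{1/2-\gamma}/c\big)^{2/3}\le\frac d2.$$
By Lemma 10,
$$\Pr(\Gamma_T\le D/4,\ \ell_T\le d/2)\le e^{1/2+d/4}\,2^{-(d-1)/2}\le3e^{-d/11}.$$
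On $\mathcal E$ and outside this event, $R_T\ge T\Gamma_T\ge DT/4$. ∎

### Proof of Proposition 8

Suppose the first switch occurs in round $t$, and put $z=a_t-a_1\ne0$. Then $V_t=\sigma^2I+(t-1)a_1a_1^\top$, where $\sigma\le c/4$. By (10) and the triangle inequality,
$$u(z)\ge\tfrac12ct^\gamma\|z\|_{V_t^{-1}}>0.\tag{11}$$

**Part 1.** Cauchy–Schwarz and (11) give
$$\sigma^2+(t-1)u(a_1)^2=\|\theta_*\|_{V_t}^2\ge c^2t^{2\gamma}/4.$$
Hence $|u(a_1)|\ge(\sqrt3/4)ct^{\gamma-1/2}>0.4\,ct^{\gamma-1/2}$. The right side decreases in $t$, so no switch occurs in the stated rounds.

**Part 2.** Since $\|a_t\|_2\le\|a_1\|_2$, we can write $z=y-pa_1$ with $y\perp a_1$ and $p\ge0$. As $u(a_1)\ge0$,
$$u(z)\le\|y\|_2\le\sigma\|z\|_{V_t^{-1}}\le\tfrac c4\|z\|_{V_t^{-1}}.$$
This contradicts (11). ∎
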